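# Fewer Trajectories Than Observations: The Sample Complexity of Off-Policy Evaluation in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) of history-dependent policies in tabular POMDPs whose behavior policy sees the hidden state. When the observed history serves as a proxy for that state, the existing tabular error bound grows like $(|\mathcal O||\mathcal A|)^{T/2}$, where $T$ is the horizon. We determine the minimax dependence on $N=|\mathcal O|$ and its interaction with $T$. Under quantitative forms of the usual rank conditions, the number of trajectories needed for a small fixed error is

$$\min\big\{e^{\Theta(T)}N^{1-\frac1{8k-5}},\ N\big\},$$

up to factors polynomial in $T\log N$. Here $k$ is the number of hidden states at the *first* step. The lower bound needs $T\ge 4k+1$ and four more states at later steps. Beyond that, the exponent does not depend on the horizon, the number of later hidden states, or the memory of the target policy. If all emission probabilities are $O(1/N)$, the exact exponent becomes $1-1/(4k-2)$.

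## 1 Introduction

In many logged decision processes, whoever chose the actions saw more than the log records. A confounded partially observable Markov decision process (POMDP) models this by letting the behavior policy depend on a hidden state. The value of a new policy can still be identified by using the past and the current observation as two proxies for that state (Tennenholtz et al., 2020; Nair and Jiang, 2021).

Kuang et al. (2025) asked how the estimation error depends on the horizon and on the sizes of the observation and action spaces. With the whole history as a proxy, they obtain a leading term $T(|\mathcal O||\mathcal A|)^{T/2}/\sqrt n$ for history-dependent policies and $T\sqrt{|\mathcal O||\mathcal A|/n}$ for memoryless ones. They leave the minimax rate open.

Both bounds require more trajectories than observations. This looks unavoidable, because a tabular bridge function has an unknown value at every observation. However, the policy value is a single number and might be estimable when the bridge functions are not. We ask three questions.

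**Q1:** *Can a history-dependent policy be evaluated from fewer trajectories than there are observations?* **Q2:** *What is the optimal exponent of $|\mathcal O|$, and does it deteriorate as confounding accumulates over time?* **Q3:** *When is exponential dependence on the horizon necessary?*

We answer all three. First, the value of any history-dependent policy is stably determined by statistics involving at most $4k-3$ *collisions*, meaning occurrences of the same observation in two trajectories. Here $k$ counts only the initial hidden states. This gives an estimator that needs about $|\mathcal O|^{1-1/(8k-5)}$ trajectories at any fixed horizon. Second, we construct two models that no statistic with fewer collisions can separate, and deduce that this exponent is optimal. Third, a sublinear sample size necessarily carries a factor $e^{\Theta(T)}$, whereas a nearly linear one costs only a polynomial in $T$. Polynomial savings in $|\mathcal O|$ therefore end at horizons of order $\log|\mathcal O|$.

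## 2 Related Work

**OPE in POMDPs.** Identification in confounded POMDPs builds on Miao et al. (2018). Tennenholtz et al. (2020) use one-step proxies, and Nair and Jiang (2021) introduce history proxies. Shi et al. (2022), Lu et al. (2023) and Bennett and Kallus (2024) estimate bridge functions. Their guarantees depend on the complexity of a function class or on nuisance estimation rates, and a tabular class has at least $|\mathcal O|$ parameters. For unconfounded POMDPs, Zhang and Jiang (2025) evaluate history-dependent policies given a realizable model class. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds when logging depends on the history and only multi-step futures reveal the state. We know of no earlier OPE guarantee for tabular confounded POMDPs that is sublinear in $|\mathcal O|$.

**Sublinear estimation.** Zeng et al. (2024) show that adjusting for an unrestricted observed covariate with $N$ values needs order $N/\log N$ samples or more. Kong and Valiant (2018) and Kong et al. (2020) use U-statistics along chains of samples to estimate functionals of linear models from sublinear samples. Collision statistics, and hard instances that hide rare symbols among frequent ones, come from distribution testing (Batu et al., 2013; Valiant, 2011). Our weights adapt the flattening method of Diakonikolas and Kane (2016).

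Our dimension count is a stable version of the classical equivalence test for probabilistic automata (Paz, 1971). Sekhari et al. (2021) use rich observations to keep trajectories from being joined, as our lower bound does. The new ingredients are the reduction of every time step to the initial state space and the matching lower-bound construction.

## 3 Preliminaries

**POMDP setup.** The observation space has $N=|\mathcal O|\ge3$ symbols, and $|\mathcal A|\ge2$. Let $\mathcal S_t$ be the set of hidden states that can occur at step $t\in[T]$. We assume $|\mathcal S_1|\le k$ and $|\mathcal S_t|\le K$, where $k\le K$.

The initial state is $S_1\sim\nu$, and the prior observation is $O_0\sim\mathcal T_0(\cdot\mid S_1)$. At step $t$ the system emits $O_t\sim\mathcal T_t(\cdot\mid S_t)$. After action $A_t$, it gives a reward $R_t\in[-1,1]$ with mean $r_t(S_t,A_t)$ and moves to $S_{t+1}\sim P_t(\cdot\mid S_t,A_t)$. All draws use independent randomness.

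**OPE under unmeasured confounding.** The data are $n$ independent trajectories $(O_0,(O_t,A_t,R_t)_{t\le T})$ with $A_t\sim\pi^b_t(\cdot\mid S_t)$. The behavior policy is an unknown part of the model. The known target policy $\pi_t(\cdot\mid O_t,H_{t-1})$ may use the whole history $H_{t-1}=(O_1,A_1,\dots,O_{t-1},A_{t-1})$. Its value is $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$.

**Notations.** Define the matrices $\mathbb O_t(o,s)=\mathcal T_t(o\mid s)$ and $P_{t,a}(s',s)=P_t(s'\mid s,a)$, and the vector $r_{t,a}=r_t(\cdot,a)$. Let $D_t(o)=\operatorname{diag}\mathcal T_t(o\mid\cdot)$ and $D_t(f)=\sum_of(o)D_t(o)$. With $\pi(h_t)=\prod_{j\le t}\pi_j(a_j\mid o_j,h_{j-1})$,

$$\mathcal V(\pi)=\sum_{t=1}^T\sum_{h_t}\pi(h_t)\,r_{t,a_t}^\top D_t(o_t)P_{t-1,a_{t-1}}D_{t-1}(o_{t-1})\cdots P_{1,a_1}D_1(o_1)\nu.\tag{1}$$

Unmarked norms are Euclidean or spectral. We fix a conditioning parameter $\kappa\ge\max\{4,K|\mathcal A|\}$. The notation $x\lesssim y$ means $x\le\kappa^{cT}y$ for an absolute constant $c$. In particular, $T$, $K$ and $|\mathcal A|^T$ are all $\lesssim1$.

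## 4 Methods

### 4.1 Identification

**Assumption 1** (Invertibility). *For all $t\in[T]$, $a\in\mathcal A$ and $x\in\mathbb R^{\mathcal S_t}$:*

*(a)* $\|\mathbb O_tx\|_1\ge\|x\|_1/\kappa$;

*(b)* $\mathbb E\big|\mathbb E[x(S_t)\mathbb 1\{A_t=a\}\mid O_0,H_{t-1}]\big|\ge\|x\|_1/\kappa$.

These are quantitative forms of the two rank conditions of Kuang et al. (2025). They state the second with rank $|\mathcal O|$. The matrix in question factors through $S_t$, so we use rank $|\mathcal S_t|$, as Nair and Jiang (2021) do. Part (b) implies $\mathbb P(S_t=s,A_t=a)\ge1/\kappa$. At $t=1$ it also implies (a) for $\mathbb O_0$.

**Labels.** Let $\mathcal F$ contain the constant $1$ and every function $o_j\mapsto\pi(h_t)$ obtained by fixing all other coordinates of $h_t$. Then $|\mathcal F|\le1+T^2(N|\mathcal A|)^T$. A *time-$t$ label* is a function of a trajectory of the form

$$g=\mathbb 1\{A_{1:t}=\mathbf a\}\qquad\text{or}\qquad g=\mathbb 1\{A_{1:t-1}=\mathbf a\}f(O_{t-1}),\quad f\in\mathcal F.$$

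For $t=1$, the second form means $g=1$. A *reward label* is $\gamma=\mathbb 1\{A_{1:t}=\mathbf a\}f(O_t)R_t$ with $f\in\mathcal F$. Put

$$M_g(s,s_1)=\mathbb E[g\,\mathbb 1\{S_t=s,S_1=s_1\}],\qquad v_\gamma(s_1)=\mathbb E[\gamma\,\mathbb 1\{S_1=s_1\}].$$

We write $M_{\mathbf a}$ when $g$ has the first form.

**Lemma 1.** *Under Assumption 1, for all $t$, $a$ and $y\in\mathbb R^{\mathcal S_t}$,*

$$\sum_{\mathbf a\in\mathcal A^{t-1}}\|M_{(\mathbf a,a)}^\top y\|_1\ge\kappa^{-t-1}\|y\|_1.$$

Thus the initial state and the actions already form a complete proxy at every step.

**Collision chains.** Fix weights $\omega_t:\mathcal O\to(0,\Omega]$ for $0\le t\le T$, and a number $\lambda\in(0,1]$ with $\sum_o1/\omega_t(o)\le1/\lambda$. A model is *compatible* with the weights if $\omega_t(o)\mathcal T_t(o\mid s)\le1$ for all $t,o,s$.

The collision kernel $\chi_t(o,o')=\omega_t(o)\mathbb 1\{o=o'\}$ compares observations from two independent trajectories. Its conditional mean given their hidden states is the matrix $G_t=\mathbb O_t^\top\operatorname{diag}(\omega_t)\mathbb O_t$. At time $0$ we center the kernel, using prior observations $\tilde O,\tilde O'$ from two fresh trajectories:

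$$\bar\chi(o,o')=\chi_0(o,o')-\chi_0(\tilde O,o')-\chi_0(o,\tilde O')+\chi_0(\tilde O,\tilde O')+\lambda.$$

Its conditional mean is

$$\bar G=(I-\mathbf 1\nu^\top)G_0(I-\nu\mathbf 1^\top)+\lambda\mathbf 1\mathbf 1^\top.$$

A *letter* $b=(t,g,g')$ consists of a time and two time-$t$ labels. Its matrix $L_b=M_g^\top G_tM_{g'}$ has size $|\mathcal S_1|\times|\mathcal S_1|$ for every $t$. The *chain moments* are

$$\mathbf 1^\top L_{b_1}\bar GL_{b_2}\cdots\bar GL_{b_j}\mathbf 1\quad(1\le j\le2k-1),\qquad v_\gamma^\top\bar GL_{b_1}\cdots\bar GL_{b_j}\mathbf 1\quad(0\le j\le2k-2).\tag{2}$$

Each is the expectation of an observable product. Give each letter two independent trajectories $\tau,\tau'$ and the factor $g(\tau)\chi_t(O_t,O'_t)g'(\tau')$. Give $v_\gamma$ one trajectory and the factor $\gamma$. For each $\bar G$, apply $\bar\chi$ to the prior observations of the two adjacent trajectories. Conditioning on the hidden states yields (2). Each product uses at most $8k$ trajectories and at most

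$$d:=4k-3$$

collision kernels.

**Theorem 1.** *Suppose two models satisfy Assumption 1 and are compatible with the same weights. If their chain moments differ by at most $\delta>0$, then their values satisfy*

$$|\mathcal V(\pi)-\mathcal V'(\pi)|\lesssim(\delta/\lambda^{d})^{1/(2k-1)}.$$

The usual identification formula contains one matrix inverse for each step. Expanding these inverses separately produces chains whose length grows with $T$. Theorem 1 shows that $d$ collisions suffice for all steps together.

### 4.2 Estimation via Collision Chains

We treat both arbitrary emissions and the following special case.

**Assumption 2** (Flat emissions). *$\mathcal T_t(o\mid s)\le\kappa/N$ for all $t,o,s$.*

Let $2\le n\le N$. Under Assumption 2, take $\omega_t\equiv N/\kappa$, $\Omega=N$ and $\lambda=1/\kappa$. Otherwise, let $n_t(o)$ count the occurrences of $O_t=o$ in the first $n_0=\lfloor n/2\rfloor$ trajectories. With $\iota=\log(20(T+1)N)$, take

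$$\omega_t(o)=\frac{n_0}{\kappa(2n_t(o)+8\iota)},\qquad\Omega=n,\qquad\lambda=\frac{n_0}{10\kappa\iota N}.\tag{3}$$

Let $\mathcal W$ index the chain moments, and set

$$J=\lceil8\log(20|\mathcal W|)\rceil,\qquad q=\Big\lfloor\frac n{16kJ}\Big\rfloor,\qquad\delta=2\cdot400^k\sqrt{(1+\Omega/q)^d/q}.$$

**Algorithm 1** (Collision-chain OPE).

1. Compute the weights from the first $n_0$ trajectories.
2. From the others, form $J$ disjoint batches, each with $8k$ groups of size $q$.
3. In each batch, estimate each chain moment by averaging its product over all choices of one trajectory per group. Take the median over batches.
4. Find a compatible model satisfying Assumption 1 whose chain moments are all within $\delta$ of these medians. Output its value as $\widehat{\mathcal V}(\pi)$. Output $0$ if $q=0$ or no such model exists.

## 5 Theoretical Results

Throughout, let

$$m=\begin{cases}8k-5&\text{for the class defined by Assumption 1},\\4k-2&\text{for the class defined by Assumptions 1 and 2}.\end{cases}$$

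Let $n^*(\epsilon)$ be the least $n$ such that every target policy has an estimator with error at most $\epsilon$, with probability at least $0.9$, for every model in the class.

**Theorem 2.** *There is an absolute constant $c$ such that, for every history-dependent policy and $2\le n\le N$, Algorithm 1 satisfies*

$$|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|\le\kappa^{cT}\,\frac{N^{1-1/m}\log^2N}{n}$$

*with probability at least $0.9$.*

This answers **Q1**. The theorem needs neither a bound on cumulative importance ratios nor repeated visits to histories. Under Assumption 2, the symbols seen at a given step have total probability at most $\kappa n/N$. The value can therefore be estimated when almost all of the probability mass is unseen.

For long horizons we use a complementary bound, proved by standard observable-operator arguments.

**Theorem 3.** *Under Assumption 1 there is an estimator such that, for an absolute constant $C$ and with probability at least $0.9$,*

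$$\sup_\pi|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|\le C\kappa^5T^{5/2}\sqrt{N\log(3nT)/n}.$$

The next theorem shows that both regimes are necessary.

**Theorem 4.** *There are positive constants $\kappa_0,\epsilon_0,c_0$, depending only on $k$ and $|\mathcal A|$, with the following property. If $K\ge k+4$, $T\ge4k+1$, $\kappa\ge\kappa_0$ and $\epsilon\le\epsilon_0$, then*

$$n^*(\epsilon)\ge\frac{c_0}{T\log^3N}\min\big\{2^{T/m}N^{1-1/m},\,N\big\}.$$

*The bound holds even for a target policy that plays a fixed sequence of actions.*

**Corollary 1.** *Fix $k,K,|\mathcal A|,\kappa,\epsilon$ as in Theorem 4. For $T\ge4k+1$, up to factors polynomial in $T\log N$,*

$$n^*(\epsilon)=\min\big\{e^{\Theta(T)}N^{1-1/m},\,N\big\}.$$

*In particular, $n^*(\epsilon)=N^{1-1/m+o(1)}$ if $T=o(\log N)$, and $n^*(\epsilon)=N^{1+o(1)}$ if $\log_2N\le T\le N^{o(1)}$.*

For the upper bound, use Theorem 2 when the sample size it requires is at most $N$, and Theorem 3 otherwise. Corollary 1 answers **Q2** and **Q3**. For $k=1,2,3$, the exponents are $2/3$, $10/11$ and $18/19$, for any fixed $K\ge k+4$. If only the total number of states is restricted, so that $k=K\ge5$, the short-horizon exponent lies between $1-1/(8K-37)$ and $1-1/(8K-5)$.

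The history-proxy condition is what keeps $T$ out of the exponent. Without Assumption 1(b), there are five-state models with identified values and full latent coverage whose exponent tends to $1$ as $T$ grows (Remark 1 in Appendix D).

## 6 Conclusion

We determined the exponent of $|\mathcal O|$ in the sample complexity of confounded OPE with history proxies. At horizons $o(\log|\mathcal O|)$ it is below one and is set by the number of initial hidden states. It reaches one at logarithmic horizons.

Several questions remain. Our estimators search over models and are not shown to be computationally efficient. We have not determined the base of the exponential in $T$, the sharp dependence on $\epsilon$, or the exact exponent when $T\le4k$ or $K<k+4$. Our parameter $\kappa$ is also normalized differently from the singular-value constant of Kuang et al. (2025), so their bounds and ours do not rest on identical quantitative hypotheses.

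---

Appendices A, B, C and D prove Theorems 1, 2, 3 and 4, respectively.

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $\Pi_{t,a}=\operatorname{diag}\pi^b_t(a\mid\cdot)$. For $t\ge2$, apply Assumption 1(b) to $x/\pi_t^b(a\mid\cdot)$. The Markov property and Jensen's inequality give

$$\frac{\|x\|_1}\kappa\le\mathbb E\big|\mathbb E[x(S_t)\mid O_0,H_{t-1}]\big|\le\mathbb E\big|\mathbb E[x(S_t)\mid S_{t-1},A_{t-1}]\big|\le\sum_{a'}\|\Pi_{t-1,a'}P_{t-1,a'}^\top x\|_1.$$

Apply this inequality $t-1$ times to

$$M_{(\mathbf a,a)}^\top=\operatorname{diag}(\nu)\,\Pi_{1,a_1}P_{1,a_1}^\top\cdots\Pi_{t-1,a_{t-1}}P_{t-1,a_{t-1}}^\top\,\Pi_{t,a}.$$

The outer factors $\operatorname{diag}(\nu)$ and $\Pi_{t,a}$ each cost at most another factor $\kappa$. $\square$

### A.2 An almost invariant subspace at the first step

By compatibility, the entries of $G_t$ lie in $[0,1]$. Cauchy–Schwarz gives $x^\top G_tx\ge\lambda\|\mathbb O_tx\|_1^2$. Also, $x^\top\bar Gx=y^\top G_0y+\lambda(\mathbf 1^\top x)^2$ for $y=x-\nu\mathbf 1^\top x$. Therefore

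$$\frac\lambda{\kappa^2}\|x\|_1^2\le x^\top G_tx\le\|x\|_1^2,\qquad\frac\lambda{2\kappa^2}\|x\|_1^2\le x^\top\bar Gx\le5\|x\|_1^2,\qquad\bar G\nu=\lambda\mathbf 1.\tag{4}$$

For the rest of this appendix, work in the direct sum of the two models. Matrices are block diagonal, vectors are concatenated, and $\Sigma=\operatorname{diag}(I,-I)$. The space at the first step has dimension at most $2k$. The difference $\mathcal V(\pi)-\mathcal V'(\pi)$ is given by (1), with $r_{t,a}^\top\Sigma$ in place of $r_{t,a}^\top$.

Put $\tilde L_b=\bar G^{1/2}L_b\bar G^{1/2}$ and $u_1=\sqrt{\lambda/2}\,\bar G^{-1/2}\mathbf 1$. By (4), $\mathbf 1^\top\bar G^{-1}\mathbf 1=1/\lambda$ in each model. Hence $\|u_1\|=1$ and $u_1^\top\Sigma u_1=0$. For a word $w$ of letters, let $\tilde L_w$ be the corresponding product. The hypothesis gives

$$|u_1^\top\Sigma\tilde L_wu_1|\le\lambda\delta/2\quad(|w|\le2k-1),\qquad|v_\gamma^\top\Sigma\bar G^{1/2}\tilde L_wu_1|\le\sqrt\lambda\,\delta\quad(|w|\le2k-2).\tag{5}$$

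Let $\Lambda=1+\sqrt{2k}\max_b\|\tilde L_b\|$. Since $\|M_g\|\le1$, we have $\Lambda\lesssim1$. Define

$$\eta=\Lambda(2k\lambda\delta)^{1/(2k-1)},\qquad\rho=\eta/\lambda^2\lesssim(\delta/\lambda^d)^{1/(2k-1)}.$$

We will show $|\mathcal V-\mathcal V'|\lesssim\rho$. Since $|\mathcal V-\mathcal V'|\le2T$, we may assume $\rho\le\kappa^{-c'T}$ for a sufficiently large absolute constant $c'$.

Build an orthonormal sequence starting from $u_1$. Whenever some $\tilde L_bu_i$ is at distance more than $\eta$ from the current span, append its normalized residual. By induction, $u_i$ is a combination of vectors $\tilde L_wu_1$ with $|w|\le i-1$, and the absolute coefficients sum to at most $(\Lambda/\eta)^{i-1}$.

Suppose the sequence reached length $2k$. It would then be an orthonormal basis, and (5) would give $|u_1^\top\Sigma u_i|\le1/(4k)$ for every $i$. This contradicts $\|\Sigma u_1\|=1$. The sequence thus stops with at most $2k-1$ vectors, so the second part of (5) applies to all of them.

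Let $X$ be their span and $Q$ the orthogonal projection onto $X$. Then

$$\|(I-Q)\tilde L_bQ\|\le\sqrt{2k}\,\eta,\qquad|v_\gamma^\top\Sigma\bar G^{1/2}x|\lesssim\eta\lambda^{-1/2}\|x\|\quad(x\in X).\tag{6}$$

### A.3 Transfer to later steps

Fix $t$ and $a$, and define the block rows

$$W=\big[M_{(\mathbf a,a)}\bar G^{1/2}\big]_{\mathbf a\in\mathcal A^{t-1}},\qquad C=G_t^{1/2}W.$$

By Lemma 1 and (4), there is $\sigma\gtrsim\sqrt\lambda$, independent of $t$ and $a$, such that $\|W^\top y\|\ge\sigma\|y\|$ for all $y$ and $G_t\succeq\sigma^2I$.

Let $\mathbf Q$ apply $Q$ to each block. Let $W'=[M_g\bar G^{1/2}]_g$ be any block row of at most $|\mathcal A|^T$ time-$t$ labels. The blocks of $C^\top G_t^{1/2}W'$ are matrices $\tilde L_b$, so (6) gives

$$\|(I-\mathbf Q)C^\top G_t^{1/2}W'\mathbf Q\|\le\zeta:=|\mathcal A|^T\sqrt{2k}\,\eta.\tag{7}$$

Our assumption on $\rho$ ensures $\zeta\le\sigma^4/8$.

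Let $E$ be the span of the right singular vectors of $C\mathbf Q$ with singular value at least $\sigma^2/2$. Vectors in $E$ have all their blocks in $X$. Define $Y_{t,a}=WE$.

**Lemma 2.** *(i) Every $\mathbf x\in E$ satisfies $\|\mathbf x\|\le2\|W\mathbf x\|/\sigma$.*

*(ii) If $y=W'\mathbf x'$ with $\mathbf Q\mathbf x'=\mathbf x'$, then*

$$\operatorname{dist}(y,Y_{t,a})\le4\zeta\sigma^{-3}\big(\|\mathbf x'\|+2\|y\|/\sigma\big).$$

*Proof.* (i) Write $\mathbf x=\mathbf QC^\top C\mathbf x''$ with $\mathbf x''\in E$ and $\|\mathbf x''\|\le4\sigma^{-4}\|\mathbf x\|$. By (7) with $W'=W$,

$$\|\mathbf x-C^\top C\mathbf x''\|\le\|\mathbf x\|/2.$$

The vector $C^\top C\mathbf x''$ lies in the range of $W^\top$. The projection of $\mathbf x$ onto that range therefore has norm at least $\|\mathbf x\|/2$, and $\|W\mathbf x\|\ge\sigma\|\mathbf x\|/2$.

(ii) Write $y=W\mathbf x+y_\perp$, where $\mathbf x\in E$ and $z=G_t^{1/2}y_\perp$ is orthogonal to $CE$. The definition of $E$ gives $\|\mathbf QC^\top z\|\le\sigma^2\|z\|/2$. By (7), $\|(I-\mathbf Q)C^\top z\|\le\zeta(\|\mathbf x'\|+\|\mathbf x\|)$. On the other hand, $\|C^\top z\|\ge\sigma^2\|z\|$ and $\|z\|\ge\sigma\|y_\perp\|$. Using (i),

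$$\frac{\sigma^3}2\|y_\perp\|\le\zeta\Big(\|\mathbf x'\|+\frac2\sigma\|y\|+\frac2\sigma\|y_\perp\|\Big).$$

Since $2\zeta/\sigma\le\sigma^3/4$, the last term can be absorbed into the left side. $\square$

We deduce that, for all $a,a'\in\mathcal A$, $f\in\mathcal F$ and $y\in Y_{t,a}$,

$$\begin{aligned}\operatorname{dist}(\nu,Y_{1,a})&\lesssim\rho,\\\operatorname{dist}(P_{t,a}D_t(f)y,\,Y_{t+1,a'})&\lesssim\rho\|y\|\qquad(t<T),\\|r_{t,a}^\top\Sigma D_t(f)y|&\lesssim\rho\|y\|.\end{aligned}\tag{8}$$

For the first bound, the constant time-1 label has $M_g=\operatorname{diag}\nu$. Hence $\nu=M_g\bar G^{1/2}(\sqrt{2/\lambda}\,u_1)$, and Lemma 2(ii) applies.

For the other two, Lemma 2(i) gives $y=\sum_{\mathbf a}M_{(\mathbf a,a)}\bar G^{1/2}x_{\mathbf a}$ with $x_{\mathbf a}\in X$ and $\|\mathbf x\|\le2\|y\|/\sigma$. The matrix $P_{t,a}D_t(f)M_{(\mathbf a,a)}$ equals $M_g$ for the time-$(t+1)$ label $g=\mathbb 1\{A_{1:t}=(\mathbf a,a)\}f(O_t)$. Lemma 2(ii) at time $t+1$ then gives the second bound. Similarly, $r_{t,a}^\top\Sigma D_t(f)M_{(\mathbf a,a)}=v_\gamma^\top\Sigma$ for a reward label $\gamma$, so (6) gives the third.

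### A.4 Summation over histories

Fix $t$ and $a_{1:t}$. Let $\Gamma_j$ be the orthogonal projection onto $Y_{j,a_j}$, and let $B_j(o)=P_{j,a_j}D_j(o)$. Define

$$y_1=\Gamma_1\nu,\qquad y_{j+1}=\Gamma_{j+1}B_j(o_j)y_j,\qquad z_j^\top=r_{t,a_t}^\top\Sigma D_t(o_t)B_{t-1}(o_{t-1})\cdots B_j(o_j).$$

The vector $y_j$ depends only on $o_{1:j-1}$, and $z_j$ only on $o_{j:t}$. We have $\sum_o\|B_j(o)y\|_1\le\|y\|_1$ and $\|\Gamma_jy\|_1\le\sqrt{2K}\|y\|_1$. Together with $|r_t|\le1$, these give

$$\sum_{o_{1:j-1}}\|y_j\|\le2(2K)^{j/2}\lesssim1,\qquad\sum_{o_{j:t}}\|z_j\|\le2K.\tag{9}$$

Telescoping yields

$$z_1^\top\nu=z_1^\top(I-\Gamma_1)\nu+\sum_{j<t}z_{j+1}^\top(I-\Gamma_{j+1})B_j(o_j)y_j+r_{t,a_t}^\top\Sigma D_t(o_t)y_t.$$

Multiply by $\pi(h_t)$ and sum over the observations. In the term containing $y_j$, sum over $o_j$ first. This replaces $D_j(o_j)$ by $D_j(f)$ for some $f\in\mathcal F$ that depends on the other coordinates. By (8) and (9), each of the $t+1$ terms is $\lesssim\rho$. Summing over $t$ and $a_{1:t}$ proves Theorem 1. $\square$

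## B Proof of Theorem 2

If $q=0$, the bound follows from $|\widehat{\mathcal V}-\mathcal V|\le2T$. Assume $q\ge1$. Since $\log|\mathcal W|=O(kT\log(\kappa N))$, we have $n/q\lesssim\log N$.

**Compatibility.** This is immediate under Assumption 2. For the weights (3), put $p=\mathbb P(O_t=o)$. If $n_0p>8\iota$, Chernoff's bound gives $\mathbb P(n_t(o)<n_0p/2)\le e^{-\iota}$. Hence $n_0p\le2n_t(o)+8\iota$ for all $t,o$ with probability at least $0.95$. Since $\mathcal T_t(o\mid s)\le\kappa p$, the true model is then compatible. Condition on such weights.

**Variance.** Expanding the kernels $\bar\chi$ writes each chain product as a sum of at most $5^{2k}$ terms. Each term $\Psi$ is bounded in absolute value by a product of at most $d$ kernels $\chi_t$. These kernels form a forest on the trajectories, and no observation is used in two of them.

Fix a nonempty set $I$ of the trajectories, and integrate out the others one at a time. Given the hidden states of a trajectory, its observations are independent. By compatibility, each kernel has mean at most one when one of its arguments is integrated out. Thus $|\mathbb E[\Psi\mid\tau_I]|$ is at most the product of the kernels internal to $I$.

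There are $i\le\min\{|I|-1,d\}$ such kernels. Their product is at most $\Omega^i$ and has mean at most one, so its second moment is at most $\Omega^i$. The variance of the batch average of $\Psi$ is therefore at most

$$\sum_{I\ne\emptyset}q^{-|I|}\,\mathbb E\big[(\mathbb E[\Psi\mid\tau_I])^2\big]\le2^{8k}(1+\Omega/q)^d/q.$$

Each batch estimate consequently has standard deviation at most $\delta/2$. By the inequalities of Chebyshev and Hoeffding, a median errs by more than $\delta$ with probability at most $e^{-J/8}$. With overall probability at least $0.9$, the true model is feasible in Step 4. Theorem 1 then applies with $2\delta$.

**Substitution.** Recall that $d+1=2(2k-1)$. In the flat case, $m=d+1$, $\lambda=1/\kappa$ and $q\le N$, so

$$(\delta/\lambda^d)^{1/(2k-1)}\lesssim N^{1-1/m}/q\lesssim N^{1-1/m}\log N/n.$$

In the general case, $m=2d+1$. We have $\delta^{1/(2k-1)}\lesssim n^{-1/(4k-2)}\log N$ and $1/\lambda\lesssim(N/n)\log N$. Since $d/(2k-1)\le2$ and $m/(4k-2)\ge3/2$,

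$$(\delta/\lambda^d)^{1/(2k-1)}\lesssim\log^3N\,\Big(\frac{N^{1-1/m}}n\Big)^{m/(4k-2)}\le\Big(\frac{N^{1-1/m}\log^2N}n\Big)^{m/(4k-2)}.$$

If the last bracket is at most one, we may replace its exponent by one. Otherwise the theorem follows from the bound $2T$. $\square$

## C Proof of Theorem 3

Replace each reward by a random sign with that mean. This preserves all values and makes the space of trajectories finite. The model class now has $O(T\kappa N)$ real parameters. Its trajectory laws have an $\ell_1$ net, inside the class, of radius $1/n$ and log-cardinality $O(T\kappa N\log(3nT))$.

The minimum-distance estimator over a net of radius $\varepsilon$ and size $H$ has $\ell_1$ error $O(\varepsilon+\sqrt{\log(2H)/n})$ with probability at least $0.9$ (Devroye and Lugosi, 2001, Chapter 7). It returns a model satisfying Assumption 1 whose trajectory law is within

$$\Delta=O\big(\sqrt{T\kappa N\log(3nT)/n}\big)$$

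of the truth. We mark this model with primes and output its values. The comparison below follows the style of Hsu et al. (2012).

By Assumption 1(a) and the Hahn–Banach theorem applied to each coordinate, $\mathbb O'_t$ has a left inverse of $\ell_1\to\ell_1$ norm at most $K\kappa\le\kappa^2$. Let $\Phi_t$ be this left inverse times $\mathbb O_t$. Then $\|\Phi_1\nu-\nu'\|_1\le\kappa^2\Delta$.

Fix $t$, $a$ and $y\in\mathbb R^{\mathcal S_t}$. By Assumption 1(b) and duality, there is $w(O_0,H_{t-1})$ with $\|w\|_\infty\le\kappa\|y\|_1$ and

$$y(s)=\mathbb E[w\,\mathbb 1\{A_t=a,S_t=s\}].$$

Define $y'$ by the same formula in the primed model. The entries of $\mathbb O_ty$, $\mathbb O_{t+1}P_{t,a}D_t(o)y$ and $r_{t,a}^\top D_t(o)y$ are expectations of $w$ times observable indicators, with an extra factor $R_t$ in the last case. Each of these three arrays is thus within $\kappa\Delta\|y\|_1$ of its primed counterpart in $\ell_1$. It follows that $\|\Phi_ty-y'\|_1\le\kappa^3\Delta\|y\|_1$, and

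$$\begin{aligned}\sum_o\|\Phi_{t+1}P_{t,a}D_t(o)y-P'_{t,a}D'_t(o)\Phi_ty\|_1&\le2\kappa^3\Delta\|y\|_1,\\\sum_o|r_{t,a}^\top D_t(o)y-r_{t,a}'^\top D'_t(o)\Phi_ty|&\le2\kappa^3\Delta\|y\|_1.\end{aligned}$$

For any policy, let $x_t(h)=\mathbb P^\pi(H_{t-1}=h,S_t=\cdot)$ and $\varepsilon_t=\sum_h\|\Phi_tx_t(h)-x'_t(h)\|_1$. We have

$$x_{t+1}(h,o,a)=\pi_t(a\mid o,h)P_{t,a}D_t(o)x_t(h).$$

This update does not increase the total $\ell_1$ norm, and $\sum_h\|x_t(h)\|_1=1$. Hence $\varepsilon_{t+1}\le\varepsilon_t+2\kappa^4\Delta$. The expected rewards at step $t$ likewise differ by at most $\varepsilon_t+2\kappa^4\Delta$. The values therefore differ by $O(\kappa^4T^2\Delta)$. $\square$

## D Proof of Theorem 4

We use two actions, $0$ and $1$. Any further actions are copies of action $0$ and share its behavior probability equally. In this appendix, $C_k$ denotes constants that depend only on $k$.

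### D.1 Two latent models

The times from $t_0=2k+2$ to $t_1=T-2k+1$ form the *corridor*, of length $T_0=T-4k\ge1$. The times $4\le t<t_0$ and $t_1<t\le T$ are *gates*. There are $2k-2$ gates before the corridor and $2k-1$ after it, so $d$ in total. If $j(t)$ counts the gates up to and including time $t$, define the *level*

$$\ell(t)=\min\{j(t),d-j(t)\}\le2k-2.$$

Let $\mathcal Z$ be a set of $k$ real numbers, called the *reservoir*. Let $p_0=1,p_1,\dots,p_{k-1}$ be orthogonal polynomials for the uniform measure on $\mathcal Z$, with $\deg p_i=i$ and $\max_{\mathcal Z}|p_i|=1$. Put $\varphi_t=p_{\lceil\ell(t)/2\rceil}$ if $t$ is a gate or $t=2$, and $\varphi_t=0$ otherwise.

The remaining states are *active* states $(\theta,\xi)$, with $\xi=\pm1$. The type $\theta$ ranges over $\{0,1\}$ at gates and equals $0$ at other times. Set $\alpha_t(0)=1$ and $\alpha_t(1)=-1/2$, with one exception: $\alpha_{t_1}(0)=\pm1$. This sign distinguishes the two models.

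The initial state is uniform on $\mathcal Z$. Transitions from time $t$ are as follows.

| State | Action | Next state |
|---|---|---|
| $z\in\mathcal Z$ | 1 | $z$ |
| $z\in\mathcal Z$ | 0 | $(0,\xi')$ with $\mathbb E\xi'=\varphi_{t+1}(z)$ |
| $(\theta,\xi)$ | 1 | $\theta'$ uniform and, independently, $\xi'$ with $\mathbb E\xi'=\alpha_t(\theta)\xi$ |
| $(\theta,\xi)$ | 0 | uniform on $\mathcal Z\cup\{(0,\pm1)\}$ |

The only nonzero reward is $R_T\in\{\pm1\}$. Its mean is $\alpha_T(\theta)\xi$ in an active state under action 1, and zero otherwise.

In an active state at a gate, the behavior policy takes action 1 with probability $b_\theta$, where $b_0=1/3$ and $b_1=2/3$. Elsewhere it tosses a fair coin. At every gate,

$$b_0\alpha_t(0)+b_1\alpha_t(1)=0.\tag{10}$$

The target policy plays $0$ once and then always plays $1$. It reaches $\xi=1$ at time 2, and each gate multiplies the mean sign by $1/4$. Its values in the two models are $\pm4^{-d}$.

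**Coverage.** We have $\mathcal S_1=\mathcal Z$ and $\mathcal S_2=\mathcal Z\cup\{(0,1)\}$. For $t\ge2$, the active states have total probability at least $1/3$. For $t\ge3$, each state in $\mathcal Z\cup\{(0,\pm1)\}$ therefore has probability at least $1/(9(k+2))$. At a gate, each state $(1,\xi)$ has at least one sixth of this lower bound. All state–action probabilities are thus at least $1/C_k$.

**Injectivity.** Suppose $P_{t,0}^\top x=P_{t,1}^\top x=0$. The first row of the table gives $x=0$ on $\mathcal Z$. For $t=1$, the second row then gives $x=0$. For $t\ge2$, the fourth row gives $x(0,1)+x(0,-1)=0$. If $t+1$ is not a gate, the third row makes one of these two values zero, so $x=0$. If $t+1$ is a gate, the second row makes both zero, and the third row gives $x(1,\cdot)=-x(0,\cdot)=0$.

The transition kernels belong to a finite set depending only on $k$. Hence

$$\sum_a\|P_{t,a}^\top x\|_1\ge\|x\|_1/C_k.\tag{11}$$

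### D.2 Fewer than $d$ collisions cannot separate the models

Take several independent behavior trajectories. Fix the *record* of each, meaning its actions and rewards. Impose constraints $S_t^i=S_t^{i'}$ such that the pairs $\{i,i'\}$ are distinct and form a forest.

Merge the trajectory–time pairs tied by constraints into *sites*. A site containing $r$ pairs has *cost* $r-1$, so the total cost is the number of constraints. Join the sites by one *arc* for each transition of each trajectory. The resulting graph is a forest. A *crossing* is a path from time $t_0$ to time $t_1+1$ whose arcs all leave corridor times and carry action 1.

**Lemma 3.** *The joint probability of the records and constraints is the same in both models, unless there is a crossing and there are at least $d$ constraints.*

*Proof.* Write the probability as a sum over assignments of states to sites. Fix which sites are in the reservoir. At time 2, formally include the state $(0,-1)$, which has probability zero.

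A sign $\xi'$ with mean $\mu$ contributes a factor $(1+\xi'\mu)/2$. Expand these factors, and *mark* an arc when the summand $\xi'\mu$ is chosen. There are two kinds of marked arcs:

- An *entry* arc into time $t$ carries $\varphi_t(z)\xi'$. Give it level $\ell(t)$.
- A *direct* arc out of time $t$ carries $\alpha_t(\theta)\xi\xi'$. Give it level $\ell(t)$.

Treat a marked reward factor as a direct arc out of time $T$ with a free end. Its level is $\ell(T)=0$.

Call a maximal connected set of reservoir sites a *cluster*. All sites in a cluster must hold the same $z$. For each marking, the remaining sum factors over active sites and clusters. If it is nonzero, three conditions hold.

1. Each active site meets an even number of marked arcs. This follows by summing over $\xi$.
2. No gate site of cost zero meets two marked direct arcs. This follows by summing over $\theta$ and using (10).
3. Among the marked entry arcs leaving a cluster, each polynomial degree is at most the sum of the others. This follows from orthogonality.

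We claim that if a marked arc of level $\ell$ is removed, the tree at each of its endpoints has cost at least $\ell$. We use induction on the size of that tree. The case $\ell=0$ is trivial.

Suppose the endpoint is active. By condition 1, it meets another marked arc, of some level $\ell'$. The part beyond that arc costs at least $\ell'$. If the site is not at a gate, then $\ell'=\ell$. If it is at a gate and has positive cost, then $\ell'\ge\ell-1$. If it is at a gate and has cost zero, condition 2 makes its incoming arc an entry arc, so $\ell'=\ell$. The claim follows in each case.

Suppose instead that the endpoint lies in a cluster. Let $\ell_1,\dots,\ell_r$ be the levels of the other marked entry arcs leaving it. Each of the $r+1$ entry arcs ends a different trajectory segment in the cluster. Connecting these segments takes at least $r$ constraints. By induction and condition 3, the cost is at least

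$$r+\sum_{i=1}^r\ell_i\ge2\sum_{i=1}^r\lceil\ell_i/2\rceil\ge2\lceil\ell/2\rceil\ge\ell.$$

This proves the claim.

A term differs between the models only if it marks an odd number of direct arcs out of time $t_1$. Choose one. It has level $2k-2$, so the tree at its tail costs at least $2k-2$. Its head is a gate site, which has positive cost by conditions 1 and 2. The head meets another marked arc, also of level $2k-2$, because $\ell(t_1)=\ell(t_1+1)=2k-2$. The total cost is at least

$$(2k-2)+1+(2k-2)=d.$$

Finally, a nonzero term has no marked entry arc into the corridor. Pair the marked arcs at each corridor site using condition 1. This produces paths with ends at times $t_0-1$ or $t_1+1$. An odd number of ends lie at $t_1+1$, so some path has one end on each side. It contains a crossing. $\square$

### D.3 Emissions and indistinguishability

At each time $0\le t\le T$, with $S_0:=S_1$, emit

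$$O_t=(U_t,\varsigma_{t,U_t}(Z_t)).$$

Here $U_t$ is uniform on $[B]$, and $\varsigma_{t,u}$ permutes the alphabet of $Z_t$. There are two choices of $Z_t$.

- **Flat case.** Take $Z_t=S_t$.
- **General case.** With probability $1/2$, let $Z_t$ be a uniform *decoy* from a set of size $J_0$. Otherwise let $Z_t=(S_t,V_t)$, with $V_t$ uniform on $[M]$.

In both cases $\|\mathbb O_tx\|_1\ge\|x\|_1/2$. The left side of Assumption 1(b) can only decrease if we condition on $(O_{t-1},A_{t-1})$ alone. It is then at least half of the same quantity conditioned on $(S_{t-1},A_{t-1})$. For $t=1$, use $O_0$ and $S_1$ instead. Coverage and (11) thus give Assumption 1 with some $\kappa_0(k,|\mathcal A|)$, for all permutations.

Draw the permutations independently and uniformly. We compare the two resulting mixtures of data laws.

**Components.** Call $(t,u)$ a *cell*, and join each trajectory to the $T+1$ cells it visits. Put $\beta=n(T+1)/B$. A union bound shows that this bipartite graph has a cycle with probability at most $\sum_{j\ge2}\beta^j$. By counting spanning trees, the expected number of connected sets of $j$ trajectories is at most

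$$\binom njj^{j-2}\Big(\frac{T+1}B\Big)^{j-1}\le n(e\beta)^{j-1}.\tag{12}$$

Condition on all the $U_t^i$, whose law is the same in both models. Because the permutations are uniform, the records and the pattern of equal values of $Z_t$ within cells are sufficient for the sign. Different components are independent.

Consider a tree component with $j$ trajectories. Joining the consecutive cells of each trajectory gives a tree on its cells. Call the component *open* if this tree has a crossing. There are at most $j^2$ pairs of possible endpoints, each joined by a unique path. Corridor actions are independent fair coins, so

$$\mathbb P(\text{open})\le j^22^{-T_0}.\tag{13}$$

In the general case, call two trajectories in a cell *linked* if both values of $Z_t$ are non-decoys with the same $V_t$. In the flat case, call every pair in a cell linked.

Given the decoys and the $V_t$, the equality pattern depends only on which linked pairs have equal states. By inclusion–exclusion, its joint probability with the records is a fixed linear combination of probabilities in which specified linked pairs have equal states. Removing redundant equalities within cells leaves a forest of constraints. A crossing of sites maps to a crossing of cells. By Lemma 3, the conditional probabilities agree in the two models unless the component is open and contains a forest of $d$ links.

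Let $N_*=\min\{2^{T/m}N^{1-1/m},N\}$, and suppose $1\le n\le c_0N_*/(T\log^3N)$. Note that

$$N_*(N_*/N)^{m-1}2^{-T_0}\le2^{4k}.\tag{14}$$

**Flat case, $m=d+1$.** Take $B=\lfloor N/(k+4)\rfloor$. For small $c_0$, Assumption 2 holds and $\beta\le C_kc_0N_*/N$. A forest of $d$ links needs at least $d+1$ trajectories. By (12) and (13), the total variation distance between the mixtures is at most

$$2\beta^2+\sum_{j\ge d+1}n(e\beta)^{j-1}j^22^{-T_0}\le2\beta^2+C_kn\beta^d2^{-T_0}.$$

By (14), this is below $1/2$ when $c_0$ is small.

**General case, $m=2d+1$.** Take

$$J_0=\lceil\log_2(100N)\rceil,\qquad B=\lceil8e(T+1)J_0^2n\rceil,\qquad M=\Big\lfloor\frac{N/B-J_0}{k+4}\Big\rfloor.$$

The emissions use at most $N$ symbols. For small $c_0$, we have $M\ge N/(C_kc_0N_*)$. By (12) and the cycle bound, with probability at least $0.98$ all components are trees with at most $J_0$ trajectories.

Fix such a component with $j$ trajectories. Let $P_\pm$ be the laws of $x=(\text{records},\text{pattern})$. The records have the same law in both models, by Lemma 3 with no constraints. A forest of $d$ links appears with some probability $p\le(j^2/M)^d$, independently of the records. Therefore

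$$|P_+(x)-P_-(x)|\le p\,\mathbb P(\text{records}),\qquad\sum_x|P_+(x)-P_-(x)|\le2p\,j^22^{-T_0}.$$

The component has at most $2(j-1)$ visits to shared cells. Since $j\le J_0$, decoys alone can produce any equality pattern. Hence

$$P_+(x)\ge(2J_0)^{-2(j-1)}\,\mathbb P(\text{records}).$$

Combining the last two displays,

$$\mathrm{KL}(P_-\|P_+)\le\sum_x\frac{(P_+(x)-P_-(x))^2}{P_+(x)}\le2(2J_0)^{2(j-1)}j^{4d+2}M^{-2d}2^{-T_0}.$$

Sum over components using (12) and $4eJ_0^2\beta\le1/2$. On the event that all components are small trees, the expected divergence is at most

$$2nM^{-2d}2^{-T_0}\sum_{j\ge1}2^{1-j}j^{4d+2}\le C_knM^{-2d}2^{-T_0}.$$

By (14), this tends to zero with $c_0$. Pinsker's inequality again gives total variation below $1/2$.

Take $\epsilon_0=4^{-d}/2$. An estimator with error at most $\epsilon_0$ and success probability $0.9$ would identify the sign with probability $0.9$ under both mixtures. This requires total variation at least $0.8$, a contradiction. $\square$

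**Remark 1** (Role of the history proxy). Take $k=1$, set $\varphi_t=0$ at all gates, and use any odd number $d$ of gates, with $(d-1)/2$ of them before a corridor of length one. The proof of Lemma 3 still applies, with middle level $(d-1)/2$, because no entry arc of positive level can be marked. With flat emissions, the observation determines the state and all state–action probabilities are bounded below. The value is therefore identified, although Assumption 1(b) fails. For each fixed odd $T=d+4$, the same argument shows that error $4^{-d}/2$ requires at least $N^{1-1/(T-3)-o(1)}$ trajectories.
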